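# The Hardest Games for Extra Prediction under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback arrives $m$ steps late, players can still reach equilibrium by predicting their rewards $n$ steps ahead. For $n=1$, the known guarantees need a step size of order $m^{-2}$, while experiments on Matching Pennies succeed with order $m^{-3/2}$. This paper asks whether Matching Pennies is the hardest game for such prediction. Without constraints, it is: for every $m$ and $n$, Weighted Optimistic Gradient Descent-Ascent (WOGDA) converges in all smooth monotone games exactly when it converges in Matching Pennies. The threshold is explicit and has order $\sqrt{n/(n+m)^3}$. With constraints, it is not: the threshold of the follow-the-regularized-leader version drops to order $n/(n+m)^2$, even in bilinear games whose equilibrium is interior. We find this threshold exactly for $n=1$, and with its sharp constant for $n=o(m)$. Projecting after each update restores the larger order. Thus both exponents are real, and extra prediction closes the gap between them.

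## 1. Introduction

An online learner often has to act before its earlier rewards are known. The resulting loss in regret is well understood for a single learner (Weinberger & Ordentlich, 2002; Quanrud & Khashabi, 2015). In games, delay also disturbs the predictions on which optimistic algorithms rely.

Fujimoto, Abe, and Ariu (2025) repair these predictions by putting a larger weight on the latest observed reward. Their Weighted Optimistic Follow the Regularized Leader (WOFTRL) converges in poly-matrix zero-sum games with a step size of order $m^{-2}$. Their later paper (2026) analyzes its unconstrained Euclidean form, WOGDA, in the game

$$\max_{x\in\mathcal X}\min_{y\in\mathcal Y}x^{\mathrm T}By. \tag{bilinear game}$$

For next-step prediction, the proved step size again has order $m^{-2}$. In their experiments on Matching Pennies, however, the best step size scales as $m^{-3/2}$.

One might conclude that the exponent $2$ comes from loose analysis. That conclusion assumes that Matching Pennies is representative. We therefore ask: **if a step size and a prediction length work in Matching Pennies, in which other games do they work?** We give three answers.

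- **Matching Pennies is exactly the hardest unconstrained monotone game.** Nonlinearity, ill-conditioning, more players, and unknown shorter delays do not lower the threshold at all.
- **Constraints lower the threshold of WOFTRL by a factor of order $\sqrt{1+m/n}$.** The order $m^{-2}$ is optimal for next-step prediction. Above the threshold, an open set of initial states leads to a cycle.
- **The loss depends on how constraints are imposed.** Projected WOGDA converges in every monotone game on a compact domain, with step sizes up to a constant fraction of the Matching Pennies threshold.

**Games with delayed feedback:** Adibi et al. (2023) analyze delayed extragradient. Esposito et al. (2026) obtain optimal regret under arbitrary delays, and Censor & Shehu (2026) determine the round complexity of delayed monotone variational inequalities. These works use other algorithms and do not determine when WOGDA or WOFTRL is stable.

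**Sharp step sizes without delay:** For the reflected gradient method, Shehu (2026a) proves that $1/\sqrt3$ is the sharp constant for affine monotone operators, and conjectures the same for nonlinear ones. For the splitting method of Malitsky & Tam (2020), the constant $1/2$ is sharp over general monotone inclusions (Shehu, 2026b). Cai et al. (2024) show that optimistic FTRL can converge much more slowly than projected optimistic gradient. Our separation concerns whether convergence occurs at all.

**Analysis in the frequency domain:** We use the approach of integral quadratic constraints, including its homotopy argument (Megretski & Rantzer, 1997). Zhang et al. (2021) and Anagnostides & Panageas (2022) applied this approach to games. Our combinations of normal-cone inequalities are multipliers in the sense of Zames & Falb (1968). Our counterexample follows the idea of building a problem around a prescribed roots-of-unity cycle (Goujaud et al., 2023).

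## 2. Monotone Game

Each player $i$ chooses $z^i$ from a closed convex subset of a Euclidean space. Let $\mathcal Z$ be the product of these sets, and let $F(z)$ collect the players' payoff gradients.

### 2.1 Delayed Feedback

At time $t\ge0$, the profile $z_t$ generates the reward $w_t=F(z_t)$. Only the rewards up to time $t-m$ are available for choosing $z_{t+1}$. Throughout, the delay $m\ge0$ and the prediction length $n\ge1$ are integers.

### 2.2 Notation and Assumption

**Assumption 2.1 (Monotone Game).** For all $z,z'\in\mathcal Z$,

$$\langle F(z)-F(z'),z-z'\rangle\le0,\qquad \|F(z)-F(z')\|\le L\|z-z'\|.$$

The set $\mathcal Z_*$ of equilibria is nonempty. Here $z_*\in\mathcal Z$ is an equilibrium if $\langle F(z_*),z-z_*\rangle\le0$ for all $z\in\mathcal Z$.

A bilinear game has $F(z)=Az=(By,-B^{\mathrm T}x)$, where $A$ is skew-symmetric. We use two special cases.

- *Matching Pennies* is the unconstrained scalar game $B=L$. The usual $2\times2$ game reduces to it with $L=2$.
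- An *interior bilinear game* has an invertible $B$ with $\|B\|\le L$, and compact convex sets $\mathcal X,\mathcal Y$ containing $0$ in their interiors. Its only equilibrium is $0$.

We write $\Delta a_t=a_{t+1}-a_t$ and

$$d=m+1,\quad \ell=n+m,\quad \nu=n-\tfrac12,\quad W=\ell+\tfrac12=d+\nu,\quad u=2-2\cos\theta.$$

A finite real filter $(Ga)_t=\sum_jg_ja_{t+j}$ has the *symbol* $G(\theta)=\sum_jg_je^{ij\theta}$. Put $\check a(\theta)=\sum_ta_te^{-it\theta}$, and let $\int$ denote the average over $[-\pi,\pi]$. For square-summable real sequences, Parseval's identity reads

$$\sum_t\langle(Ha)_t,(Gb)_t\rangle=\operatorname{Re}\int H\overline G\,\check b^{*}\check a. \tag{1}$$

**Remark:** If $a$ and $b$ are only bounded, we *truncate* them by setting them to zero outside $[0,T]$. The original sum over $0\le t\le T$ then equals the right side of (1) up to $O(1)$ as $T\to\infty$, because only boundedly many terms are affected.

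## 3. Algorithm

Let $\Pi$ be the Euclidean projection onto $\mathcal Z$. With step size $\eta>0$, the cumulative reward and its prediction are

$$\hat z_t=\hat z_{t-1}+\eta w_t,\qquad \xi_{t+1}=\hat z_{t-m}+\ell\eta w_{t-m}.$$

We compare three rules:

$$z_{t+1}=\xi_{t+1}, \tag{WOGDA}$$

$$z_{t+1}=\Pi(\xi_{t+1}), \tag{WOFTRL}$$

$$z_{t+1}=\Pi\big(z_t+\eta w_{t-m}+\ell\eta\,\Delta w_{t-m-1}\big). \tag{Projected WOGDA}$$

The first two are the rules of Fujimoto et al., with the Euclidean regularizer. For $m=0$ and $n=1$, the third is the method of Malitsky & Tam (2020).

The *initial state* consists of the pending rewards $w_{-d},\dots,w_{-1}$ together with $\hat z_{-d-1}$, or with $z_0$ for the third rule. A rule *converges* in a game if $\operatorname{dist}(z_t,\mathcal Z_*)\to0$ from every initial state.

**Interpretation:** Without constraints, the three rules obey the same recursion. With constraints, WOFTRL remembers the part of the cumulative reward that the projection removes, while Projected WOGDA discards it.

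**Individual delays:** For WOGDA we also allow player $i$ to have a fixed delay $m_i\le m$ and to play $z^i_{t+1}=\hat z^i_{t-m_i}+\ell\eta w^i_{t-m_i}$. The player does not need to know $m_i$.

## 4. Step-Size Thresholds

This section states the three theorems. They are proved in §5, with routine estimates in the Appendix.

### 4.1 Threshold without Constraints

Let $\theta_*$ be the unique solution of $\tan d\theta=2W\tan(\theta/2)$ in $(0,\pi/(2d))$, and define

$$\eta_{\rm MP}=\frac{\sin d\theta_*}{W}.$$

**Theorem 4.1 (Matching Pennies Is the Hardest Unconstrained Game).** *The following are equivalent.*

1. *$\eta L<\eta_{\rm MP}$.*
2. *WOGDA converges in Matching Pennies with common delay $m$.*
3. *WOGDA converges in every unconstrained game satisfying Assumption 2.1, for all individual delays $m_i\le m$.*

*In this case $z_t$ tends to an equilibrium and $\sum_t\|w_t\|^2<\infty$. The convergence is linear if $\|F(z)\|\ge\lambda\operatorname{dist}(z,\mathcal Z_*)$ for all $z$ and some $\lambda>0$. Moreover,*

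$$\eta_{\rm MP}=\Theta\left(\sqrt{\frac{n}{(n+m)^3}}\right),\qquad \eta_{\rm MP}\sim\sqrt{\frac{3\nu}{m^3}}\quad\text{as }n/m\to0.$$

**Connection to prior research:** Fujimoto et al. (2026) treat bilinear games with condition number $\kappa$. They take $\eta L$ of order $1/(\kappa^2m^2)$ for $n=1$, and of order $1/(\kappa^2m)$ for $n=m/2+1$. Theorem 4.1 gives the whole admissible range, which does not involve $\kappa$. At $m=0$ and $n=1$, the formula gives the constant $1/\sqrt3$ of Shehu (2026a).

### 4.2 Threshold of WOFTRL

Let $\eta_{\rm FTRL}$ be the largest number such that WOFTRL converges in every interior bilinear game whenever $\eta L<\eta_{\rm FTRL}$.

**Theorem 4.2 (Constraints Lower the Threshold).**

*(a) For next-step prediction, $n=1$,*

$$\eta_{\rm FTRL}=\inf_{0<\theta<\pi}\frac{1-\cos\theta}{\left|(m+2)\sin((m+1)\theta)-(m+1)\sin((m+2)\theta)\right|}.$$

*Whenever $\eta L>\eta_{\rm FTRL}$, there is an interior bilinear game on polytopes in $\mathbb R^4$ in which an open set of initial states produces a nonconstant periodic orbit.*

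*(b) As $n/m\to0$,*

$$\eta_{\rm FTRL}\sim\frac{\nu}{c_0m^2},\qquad c_0=\max_{s>0}\frac{|\sin s-s\cos s|}{s^2}\approx0.436.$$

*(c) Uniformly in $m$ and $n$, $\eta_{\rm FTRL}=\Theta\big(n/(n+m)^2\big)$.*

In (a), the payoff matrix can be taken diagonal with entries $\pm L$. The game then consists of four copies of Matching Pennies, coupled only by constraints that are inactive at the equilibrium. The two thresholds already differ at $m=0$, where they are $1/2$ and $1/\sqrt3$.

**Robustness by extra prediction:** The two theorems give

$$\eta_{\rm MP}/\eta_{\rm FTRL}=\Theta\big(\sqrt{1+m/n}\big).$$

Tuning on Matching Pennies can therefore overestimate the safe step size by an unbounded factor. This factor stays bounded precisely when the prediction length is at least proportional to the delay.

### 4.3 Threshold of Projected WOGDA

**Theorem 4.3 (Projection Restores the Order).** *There is an absolute constant $c>0$ such that, if $\eta L\le c\,\eta_{\rm MP}$, Projected WOGDA converges in every game satisfying Assumption 2.1 with compact $\mathcal Z$. If $\eta L\ge\eta_{\rm MP}$, it fails in some interior bilinear game.*

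## 5. Proof of Theorems 4.1–4.3

We rescale so that $L=1$. In §5.1 we prove a trigonometric inequality and settle linear games, and in §5.2 we pass to nonlinear games. The two bounds for WOFTRL are in §5.3 and §5.4. Projected WOGDA is treated in §5.5.

### 5.1 Analysis of the Prediction

With delay $j-1$, the rewards $w_t=e^{it\theta}$ produce $\xi_t=\eta K_j(\theta)e^{it\theta}$, up to a constant set by the initial state, where

$$K_j(\theta)=e^{-ij\theta}\left(W-\frac i2\cot\frac\theta2\right).$$

Write $K=K_d$. The modulus $|K_j|=|K|$ decreases on $(0,\pi]$ and satisfies

$$u|K|^2=1+\ell(\ell+1)u. \tag{2}$$

The real part of $K$ is

$$f(\theta)=W\cos d\theta-\frac12\cot\frac\theta2\sin d\theta=W\cos d\theta-{\sum_{j=0}^{d}}{}''\cos j\theta, \tag{3}$$

where $\sum''$ halves the first and last terms. Hence $f$ is a polynomial of degree $d$ in $u$.

We have $f(0)=\nu>0$ and $f(j\pi/d)=(-1)^jW$ for $1\le j\le d$. So $f$ has exactly one zero in each interval $((j-1)\pi/d,\,j\pi/d)$, and these zeros are simple. Since $f(\pi/(2d))<0$, the first zero is $\theta_*$. Substitution gives

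$$K(\theta_*)=-i/\eta_{\rm MP}. \tag{4}$$

We also write $K_j=|K|e^{-i(j\theta+\psi)}$, where $\psi(\theta)=\arctan\big(\cot(\theta/2)/(2W)\big)\in[0,\pi/2)$.

**Lemma 5.1 (Tangent Inequality).** *There is $a=a(m,n)>0$ such that, for all $1\le j\le d$ and $0<\theta\le\pi$,*

$$\operatorname{Re}K_j\ \ge\ a\,u\left(|K|^2-\eta_{\rm MP}^{-2}\right).$$

*Proof.* Let $u_1<\dots<u_d$ be the zeros of $f$ in the variable $u$. By (2) and (4), the right side equals $a(1-u/u_1)$, which decreases in $\theta$. Factor

$$f=(1-u/u_1)\,g(u),\qquad g(u)=\nu\prod_{k\ge2}(1-u/u_k),$$

and set $a=g(u_1)$. For $\theta\le\pi/d$, the function $g$ is positive and nonincreasing. Thus $f\ge a(1-u/u_1)$ there, on both sides of $u_1$.

Let $\theta_1\le\pi/d$ be the first point where $d\theta+\psi=\pi$. For $\theta\le\theta_1$, we have $0\le j\theta+\psi\le d\theta+\psi\le\pi$. So $\operatorname{Re}K_j\ge f$, and the claim follows. For $\theta\ge\theta_1$,

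$$\operatorname{Re}K_j(\theta)\ge-|K(\theta_1)|=f(\theta_1)\ge a\left(1-\frac{u(\theta_1)}{u_1}\right)\ge a\left(1-\frac{u(\theta)}{u_1}\right).\qquad\square$$

**Lemma 5.2 (Linear Games).** *Let $F(z)=Az$ with $A$ invertible, $\|A\|\le1$, and $A+A^{\mathrm T}\preceq0$. If $\eta<\eta_{\rm MP}$, WOGDA converges linearly for all individual delays. If $\eta\ge\eta_{\rm MP}$, it does not converge in Matching Pennies.*

*Proof.* With $d_i=m_i+1$, the recursion is

$$z^i_t-z^i_{t-1}=\eta\big((\ell+1)w^i_{t-d_i}-\ell w^i_{t-d_i-1}\big).$$

Since $A$ is invertible, $1$ is not a characteristic root.

Let $\eta<\eta_{\rm MP}$, and suppose that $e^{i\theta}\ne1$ is a root. Then some complex $z\ne0$ satisfies $z^i=\eta K_{d_i}(\theta)w^i$ with $w=Az$. From $\|w\|\le\|z\|$ we get $|K|\ge1/\eta>1/\eta_{\rm MP}$. By Lemma 5.1, every $\operatorname{Re}K_{d_i}$ is positive. Hence $\operatorname{Re}z^*Az>0$, a contradiction.

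The matrices $(1-s)A-s\varepsilon I$, for $0\le s\le1$ and small $\varepsilon>0$, satisfy the same hypotheses. So no root meets the unit circle along this path. At $s=1$ the coordinates decouple, and each root is either near $0$ or equal to $1-\eta\varepsilon+O(\varepsilon^2)$. All roots therefore lie inside the circle at $s=0$ too.

In Matching Pennies, the roots $e^{i\theta}$, with $\theta$ complex, solve $\pm i\eta K(\theta)=1$. They meet the circle only at zeros of $f=|K|\cos\Phi$, where $\Phi=d\theta+\psi$. The phase $\Phi$ is below $\pi/2$ for small $\theta>0$ and ends at $d\pi$. As $f$ has only $d$ zeros, all simple, $\Phi'>0$ at each of them. At such a root,

$$\operatorname{Im}\frac{\partial\theta}{\partial\log\eta}=\operatorname{Im}\frac{-1}{(\log K)'}=-\frac{\Phi'}{|(\log K)'|^2}<0.$$

Thus roots cross the circle only outward as $\eta$ grows. By (4), one lies on it at $\eta=\eta_{\rm MP}$. $\square$

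We record one more consequence of (4). For $\eta\ge\eta_{\rm MP}$, the scalar game $B=\eta_{\rm MP}/\eta$ has the orbit

$$(x_t,y_t)=(\cos t\theta_*,\,-\sin t\theta_*). \tag{5}$$

It is an orbit of both constrained rules on $[-2,2]^2$.

### 5.2 Extension to Nonlinear Games

Lemma 5.1 is useful for square-summable rewards, but square-summability is what we need to prove. We avoid this circularity by switching to a linear game after an arbitrary time.

*Proof of **Theorem 4.1**.* Clearly 3 implies 2, and Lemma 5.2 shows that 2 implies 1. Assume 1, and translate an equilibrium to $0$. Extend the trajectory to all negative times by setting $w_t=0$ for $t<-d$. Put

$$r_0^2=\|\hat z_{-d-1}\|^2+\sum_{t=-d}^{-1}\|w_t\|^2.$$

Below, $C$ depends only on $m,n,\eta$.

*Step 1: continuation.* Fix $T\ge0$. We have $\langle w_T,z_T\rangle\le0$ and $\|w_T\|\le\|z_T\|$. If $w_T\ne0$, let $O$ rotate the direction of $z_T$ to that of $-w_T$, fixing the orthogonal complement of their span. Its angle is at most $\pi/2$. So $A=-(\|w_T\|/\|z_T\|)\,O$ satisfies the hypotheses of Lemma 5.2, and $Az_T=w_T$. If $w_T=0$, take $A=0$.

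For $t>T$, replace the rewards by $w_t=Az_t$. The modified rewards decay geometrically. Because $A$ and $F$ agree at $z_T$, the modified trajectory satisfies

$$\langle w_t,z_t\rangle\le0,\qquad\|\Delta w_t\|\le\|\Delta z_t\|\qquad\text{for all }t\ge0. \tag{6}$$

*Step 2: summation.* Let $\bar z_t=(\hat z_t+\hat z_{t-1})/2$. Then

$$2\eta\langle w_t,\bar z_t\rangle=\|\hat z_t\|^2-\|\hat z_{t-1}\|^2. \tag{7}$$

The sequence $z^i-\bar z^i$ is a finite filter of $w^i$. Its symbol is $\eta(K_{d_i}+\frac i2\cot\frac\theta2)$, with real part $\eta\operatorname{Re}K_{d_i}$. The sequence $\Delta z^i$ is also a finite filter of $w^i$, and its symbol has squared modulus $\eta^2u|K|^2$. By (1), (7), and Lemma 5.1,

$$\sum_{t\in\mathbb Z}\langle w_t,z_t\rangle\ge-\frac{\|\hat z_{-d-1}\|^2}{2\eta}+\frac a\eta\sum_{t\in\mathbb Z}\|\Delta z_t\|^2-\frac{a\eta}{\eta_{\rm MP}^2}\sum_{t\in\mathbb Z}\|\Delta w_t\|^2.$$

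The terms with $t<0$ have total size at most $Cr_0^2$. Applying (6) to the others gives

$$\left(1-\eta^2/\eta_{\rm MP}^2\right)\sum_{t\in\mathbb Z}\|\Delta z_t\|^2\le Cr_0^2.$$

By (2), $\eta^2\sum\|w_t\|^2\le\sum\|\Delta z_t\|^2$. The two trajectories agree up to time $T$, and $T$ is arbitrary. So the original trajectory satisfies

$$\sum_{t\ge0}\|w_t\|^2\le Cr_0^2. \tag{8}$$

*Step 3: convergence.* By (8), $z_t-\bar z_t$ is square-summable and $z_t-\hat z_t\to0$. For every equilibrium $z_*$, monotonicity gives

$$\|\hat z_t-z_*\|^2-\|\hat z_{t-1}-z_*\|^2\le2\eta\|w_t\|\,\|z_t-\bar z_t\|.$$

The right side is summable, so $\|z_t-z_*\|$ has a finite limit. Thus $z_t$ has a cluster point, which is an equilibrium because $w_t\to0$. Taking it as $z_*$ proves convergence.

Finally, suppose the error bound holds, and let $S_t=\sum_{s\ge t}\|w_s\|^2$. Restart (8) at time $t$ with the equilibrium nearest to $z_t$. The new $r_0^2$ is at most a constant times $\sum_{s=t-d}^t\|w_s\|^2$. Hence $S_{t+1}\le C'(S_{t-d}-S_{t+1})$, where $C'$ also depends on $\lambda$. So $S_t$ decays geometrically, and so does $\Delta z_t$.

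Appendix A gives the size of $\eta_{\rm MP}$. $\square$

### 5.3 Convergence of WOFTRL

We test the update against $\tilde z_t=z_t+n\Delta z_t$. This is the point at which the Extra Proximal Point method of Fujimoto et al. (2026) evaluates its reward. Write $\tilde z=Jz$ and $\Delta\xi=\eta Hw$, so that $J=ne^{i\theta}-(n-1)$ and $H=(e^{i\theta}-1)K$. Then

$$H\overline J=e^{-id\theta}\left(\cos\tfrac\theta2+2iW\sin\tfrac\theta2\right)\left(\cos\tfrac\theta2-2i\nu\sin\tfrac\theta2\right).$$

Define

$$\Lambda=-\operatorname{Im}(H\overline J)=\left(1+(W\nu-\tfrac14)u\right)\sin d\theta-d\sin\theta\cos d\theta,\qquad \underline\eta=\inf_{0<\theta<\pi}\frac{\nu u}{|\Lambda|}. \tag{9}$$

**Lemma 5.3 (Convergence of WOFTRL).** *$\eta_{\rm FTRL}\ge\underline\eta$.*

*Proof.* Let $\eta<\underline\eta$. The vector $p_t=\xi_t-z_t$ is normal to $\mathcal Z$ at $z_t$, so

$$\sigma_t:=\langle p_t,z_t\rangle=\max_{z\in\mathcal Z}\langle p_t,z\rangle.$$

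It follows that $\langle\Delta p_t,z_t\rangle\le\Delta\sigma_t\le\langle\Delta p_t,z_{t+1}\rangle$. Since $n\ge1$, we get $\langle\Delta p_t,\tilde z_t\rangle\ge\Delta\sigma_t$. With $V_t=\sigma_t+\frac12\|z_t\|^2$, this yields

$$\Delta V_t+\nu\|\Delta z_t\|^2\le\langle\Delta\xi_t,\tilde z_t\rangle.$$

Sum over $0\le t\le T$, truncate, and apply (1). The number $\check z^*A\check z$ is purely imaginary, with modulus at most $\|\check z\|^2$. So the right side sums to at most

$$\eta\int|\Lambda|\,\|\check z\|^2+O(1)\le\frac{\eta}{\underline\eta}\,\nu\sum_{t=0}^T\|\Delta z_t\|^2+O(1).$$

Since $V_t\ge0$, we conclude that $V_t$ is bounded and $\sum\|\Delta z_t\|^2<\infty$.

The set $\mathcal Z$ contains a ball of some radius $\rho>0$ about $0$, so $\sigma_t\ge\rho\|p_t\|$. Thus $p_t$, $\xi_t$, and $\hat z_t$ are bounded. For each fixed $k$, the fact that $\Delta w_t\to0$ gives $\hat z_{t+k}-\hat z_t=k\eta w_t+o(1)$. Hence $\limsup\|w_t\|=O(1/k)$ for every $k$. So $Az_t\to0$, and $z_t\to0$. $\square$

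### 5.4 Construction of a Cycle

The orbit combines a very slow rotation with a small, faster one. We take the strategy set to be the convex hull of the orbit.

**Lemma 5.4 (Two-Frequency Cycle).** *Let $0<\theta<\pi$, $0<|\mu|\le1$, $E>0$, and $p=i\eta\mu K(\theta)-1$. Suppose that*

$$\frac{k^2}2-\nu k+E\operatorname{Re}\big[p(1-e^{-ik\theta})\big]>0\qquad\text{for all integers }k\ne0. \tag{10}$$

*Then there is an interior bilinear game on polytopes, with $B=\operatorname{diag}(1,1,\mu,\mu)$, in which WOFTRL follows a nonconstant periodic orbit from an open set of initial states.*

*Proof.* The last term of (10) is bounded, so only finitely many $k$ matter. The condition is therefore open in $\theta$, and we may assume that $\theta/\pi$ is rational.

Take a large integer $N$ with $N\theta\in2\pi\mathbb Z$. Put $\alpha=2\pi/N$ and $\varepsilon^2=E\eta\alpha$. Identify $\mathbb R^4$ with $\mathbb C^2$, and define

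$$x_t=(e^{it\alpha},\,\varepsilon e^{it\theta}),\qquad y_t=ix_t,\qquad \mathcal X=\operatorname{conv}\{x_t\},\qquad \mathcal Y=i\mathcal X.$$

The frequencies $\pm\alpha,\pm\theta$ are distinct and nonzero. So the points $x_t$ span $\mathbb R^4$ and average to zero, and $0$ is interior to both polytopes.

The rewards along this orbit are $By_t=iBx_t$ and $-Bx_t=iBy_t$. With the corresponding periodic initial state, the predictions are

$$\xi^{\rm X}_t=\big(i\eta K(\alpha)e^{it\alpha},\ i\eta\mu K(\theta)\varepsilon e^{it\theta}\big),\qquad \xi^{\rm Y}_t=i\xi^{\rm X}_t.$$

It suffices to show that $\xi^{\rm X}_t$ projects to $x_t$. Since $K(\alpha)=-i/\alpha+\nu+O(\alpha)$,

$$\frac{\langle\xi^{\rm X}_t-x_t,\ x_t-x_{t+k}\rangle}{\eta\alpha}=(1+o(1))\frac{1-\cos k\alpha}{\alpha^2}-(\nu+o(1))\frac{\sin k\alpha}{\alpha}+E\operatorname{Re}\big[p(1-e^{-ik\theta})\big].$$

Here $N\to\infty$, and the $o(1)$ terms do not depend on $k$ or $t$. For large $N$ and $|k|\le N/2$, this expression is at least $k^2/10-2\nu|k|-2E|p|$. That bound is positive outside a finite set of $k$ independent of $N$. For each nonzero $k$ in that set, the expression tends to the left side of (10).

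So for large $N$ the inner product is positive whenever $k\not\equiv0\pmod N$. This says that $x_t$ is a vertex and that $\xi^{\rm X}_t-x_t$ lies in the interior of its normal cone. Hence $(x_t,y_t)$ is an orbit.

Now perturb the initial state slightly. As long as the strategies are unchanged, all predictions move by a uniformly small amount, so their projections are unchanged. By induction, the orbit stays the same. $\square$

*Proof of **Theorem 4.2**.* (a) For $n=1$,

$$H\overline J=(1-e^{-i\theta})K=(m+2)e^{-i(m+1)\theta}-(m+1)e^{-i(m+2)\theta}.$$

So the stated infimum is $\underline\eta$, and Lemma 5.3 gives one direction. If $\eta>\underline\eta$, choose $\theta$ and $\mu=\pm1$ with $\eta\mu\Lambda>u/2$. At $k=1$, the left side of (10) equals $E(\eta\mu\Lambda-u/2)>0$. For $k\ne0,1$, we have $k(k-1)/2\ge1$. Thus (10) holds for small $E$, and Lemma 5.4 applies.

(b) Appendix B shows that $\underline\eta\ge(1-o(1))\nu/(c_0d^2)$. For the converse, fix $\delta\in(0,1)$. Let $s_0$ attain $c_0$, and set $\theta=s_0/d$. As $n/m\to0$, we have $|K(\theta)|=O(d)$, and (3) gives $|f(\theta)|\sim c_0s_0d$. Define

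$$\eta_0=\frac{\nu\theta}{(1-\delta)|f(\theta)|}\sim\frac{\nu}{(1-\delta)c_0d^2}.$$

For any $\eta\ge\eta_0$, choose $\mu=\pm\eta_0/\eta$ with $\mu f(\theta)<0$. Then

$$\operatorname{Im}p=-\frac{\nu\theta}{1-\delta},\qquad\operatorname{Re}p=-1+o(1).$$

With $E=(1-\delta)/\theta^2$, the left side of (10) is

$$\frac{k^2}2+(1-\delta)\operatorname{Re}p\,\frac{1-\cos k\theta}{\theta^2}-\frac\nu\theta(k\theta-\sin k\theta)\ \ge\ \frac{k^2}2\big(\delta-o(1)-\nu\theta\big).$$

Here we used $1-\cos s\le s^2/2$ and $|s-\sin s|\le s^2/2$. Since $\nu\theta\to0$, condition (10) holds once $n/m$ is small. Thus $\eta_{\rm FTRL}\le\eta_0$, and $\delta$ was arbitrary.

(c) Appendix B gives $\underline\eta\ge\nu/W^2$. When $n/m$ is below a small absolute constant, the matching upper bound follows from (b). Otherwise $n=\Theta(W)$, and (5) gives $\eta_{\rm FTRL}\le\eta_{\rm MP}\le1/W$. $\square$

### 5.5 Convergence of Projected WOGDA

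*Proof of **Theorem 4.3**.* The negative claim follows from (5). For the positive claim, translate an equilibrium to $0$. Put $D=1-e^{-i\theta}$ and $H_0=e^{-id\theta}(1+\ell D)$. The update says that

$$p_t=\eta(H_0w)_t-(Dz)_t$$

is normal to $\mathcal Z$ at $z_t$. It therefore has a nonnegative inner product with

$$(Gz)_t=z_t+(n-1+\ell)(z_t-z_{t-1})+(z_t-z_{t+\ell}).$$

The symbol is $G=1+(n-1+\ell)D+(1-e^{i\ell\theta})$. Using $D^2=-ue^{-i\theta}$, we find

$$\operatorname{Re}(D\overline G)=u(\nu+S),\qquad S(\theta)=\sum_{j=1}^{\ell}(1-\cos j\theta).$$

Appendix C proves that, with an absolute constant $C$,

$$H_0\overline G=1+bu+uR(\theta),\qquad b\ge0,\qquad|R|^2\le C\ell^3S. \tag{11}$$

Sum the inequalities $\langle p_t,(Gz)_t\rangle\ge0$ up to time $T$, and truncate. With $P=\int u\|\check z\|^2$ and $Q=\int uS\|\check z\|^2$, we get

$$\nu P+Q\le\eta\operatorname{Re}\int(1+bu+uR)\,\check z^*\check w+O(1).$$

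We bound the three terms in turn.

- The first is $\eta\sum\langle w_t,z_t\rangle\le0$, by monotonicity and the equilibrium condition.
- The second is $\eta b\sum\langle\Delta w_t,\Delta z_t\rangle+O(1)\le O(1)$, again by monotonicity.
- For the third, Lipschitz continuity gives $\int u\|\check w\|^2\le P+O(1)$. By (11) and Young's inequality, this term is at most $Q+C\eta^2\ell^3P+O(1)$.

Hence $(\nu-C\eta^2\ell^3)P\le O(1)$. Since $\eta_{\rm MP}^2=\Theta(\nu/\ell^3)$, the coefficient is positive when $\eta\le c\,\eta_{\rm MP}$. Then $\sum\|\Delta z_t\|^2<\infty$, so $p_t=\eta F(z_t)+o(1)$. Passing to the limit in $\langle p_t,z-z_t\rangle\le0$ shows that every cluster point is an equilibrium. $\square$

**Interpretation:** Under WOFTRL, the projection can turn a slow motion of the cumulative reward into an oscillation of the strategy with period of order $m$. The prediction is badly out of phase at that period. Projected WOGDA has the additional damping $S$, which has order $n+m$ at such frequencies.

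## 6. Discussion

**Comparison with earlier experiments:** Fujimoto et al. (2026) simulate Matching Pennies with $L=2$ and $m=10$. Their tuned step sizes are about $0.0112$ for $n=1$ and $0.0219$ for $n=6$. Theorem 4.1 puts the limits at about $0.0153$ and $0.0250$, so both choices work in every unconstrained monotone game with $L=2$. For $n=1$, Theorem 4.2 puts the limit of WOFTRL at about $0.0043$. The first tuned value therefore produces a cycle under suitable constraints.

**Other regularizers:** The cycle also occurs in a zero-sum matrix game with five actions per player and a $1$-strongly convex Legendre regularizer. Shrink $\mathcal X$ into the simplex, centered at the uniform strategy. Add to $\frac12\|x\|^2$ a slight mollification of $\max_t\langle\xi^{\rm X}_t-x_t,\,x-x_t\rangle$, and a smooth convex barrier that vanishes near $\mathcal X$. By the strict inequalities in Lemma 5.4, the gradient of this regularizer at $x_t$ is $\xi^{\rm X}_t$. Do the same for $\mathcal Y$. So the order $m^{-2}$ of Fujimoto et al. (2025) cannot be improved uniformly over such regularizers and initial states.

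**What remains open:** The counterexample needs a specially chosen polytope or regularizer, and nonzero pending rewards. It does not decide the threshold on a simplex with the Euclidean or entropic regularizer. The best constant in Theorem 4.3 is also unknown, as is a closed formula for $\eta_{\rm FTRL}$ when $n\ge2$.

**Conclusion:** Matching Pennies is an exact test of WOGDA for all unconstrained monotone games. For WOFTRL it is misleading by a factor of order $\sqrt{1+m/n}$. This factor can be reduced to a constant either by predicting as far ahead as the delay or by projecting after each update.

# Appendix

## A. Size of $\eta_{\rm MP}$

Put $s=d\theta_*\in(0,\pi/2)$. By (3), the equation $f(\theta_*)=0$ reads

$$\nu\cos s={\sum_{j=0}^d}{}''\big(\cos j\theta_*-\cos d\theta_*\big)={\sum_{j=0}^d}{}''\,2\sin\frac{(d+j)\theta_*}2\sin\frac{(d-j)\theta_*}2.$$

All sine arguments lie in $[0,\pi/2]$, and $\sum''(d^2-j^2)=\frac23d^3-\frac d6$. Hence $\nu\cos s=\Theta(ds^2)$. This gives $s^2=\Theta(\min\{1,\nu/d\})=\Theta(\nu/W)$, so

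$$\eta_{\rm MP}=\frac{\sin s}W=\Theta\big(\sqrt{\nu/W^3}\big).$$

If $n/m\to0$, then $s\to0$ and $d\to\infty$, and the same identity gives $\nu\sim ds^2/3$. Thus $\eta_{\rm MP}\sim\sqrt{3\nu/d^3}$.

## B. Size of $\underline\eta$

Let $\Lambda_0=\sin d\theta-d\sin\theta\cos d\theta$. By (9), $|\Lambda|\le W\nu u+|\Lambda_0|$. We have

$$|e^{id\theta}-1-d(e^{i\theta}-1)|\le\binom d2u,\qquad e^{i\theta}-1=i\sin\theta-\frac u2.$$

Since $\Lambda_0=\operatorname{Im}\big[e^{-id\theta}(e^{id\theta}-1-id\sin\theta)\big]$, it follows that $|\Lambda_0|\le d^2u/2$. Hence $|\Lambda|\le W^2u$, and $\underline\eta\ge\nu/W^2$.

Now let $n/m\to0$, so that $W\nu=o(d^2)$.

- For $\theta\le d^{-1/2}$, we have $u\sim\theta^2$ and $|\Lambda_0|\le c_0d^2\theta^2+d\theta^3/6$.
- For $\theta\ge d^{-1/2}$, we have $|\Lambda_0|\le2d\theta=o(d^2u)$.

Therefore $\sup|\Lambda|/u\le(c_0+o(1))d^2$, and $\underline\eta\ge(1-o(1))\nu/(c_0d^2)$.

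## C. Proof of Eq. (11)

Both $H_0$ and $G$ have value $1$ and derivative $i(n-1)$ at $\theta=0$. So $H_0\overline G=1+uM$, where $M$ is a Laurent polynomial in $e^{i\theta}$ with real coefficients and degree $O(\ell)$. Put $b=M(0)$ and $R=M-b$. Since $|H_0|\ge1$ and $\operatorname{Re}G\ge1$, we have $|1+uM|\ge1$. Letting $\theta\to0$ gives $b\ge0$.

For $\ell|\theta|\le1$, the second derivative of $H_0\overline G$ is $O(\ell^2)$. For $\ell|\theta|\ge1$, both factors are $O(\ell|\theta|)$. In either case $|M|=O(\ell^2)$.

Bernstein's inequality states that a trigonometric polynomial $M$ of degree $k$ satisfies $\|M'\|_\infty\le k\|M\|_\infty$. It yields

$$|R|^2=O\big(\ell^4\min\{1,\ell^2\theta^2\}\big).$$

It remains to show that $S=\Omega(\ell\min\{1,\ell^2\theta^2\})$. For $\ell|\theta|\le\pi$, this follows from $1-\cos j\theta\ge2j^2\theta^2/\pi^2$. For $\ell|\theta|\ge\pi$, it follows from

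$$\sum_{j=1}^\ell\cos j\theta=\frac{\sin((\ell+\frac12)\theta)}{2\sin(\theta/2)}-\frac12\le\frac{\pi}{2|\theta|}\le\frac\ell2.\qquad\square$$
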